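# Minimax Sample Complexity of Learning Estimator Designs from Cost Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much simulation is needed to learn the Kalman filter (KF) from scalar costs, the feedback used by the receding-horizon policy gradient (RHPG) algorithm of Zhang, Mowlavi, Benosman, and Başar. Consider linear Gaussian plants, possibly unstable, with $n\ge2$ states, $m\le n$ outputs, a known unit initial mean, and conditioning bounded independently of $n$. Let each rollout return the exact costs of $k\le n$ filters under common noise, and assume that either the injected noise has covariance at most the identity or $m=n$. Then $\Theta(n^3/(k^2\epsilon^2))$ simulated time steps are necessary and sufficient to reach a small policy error $\epsilon$ with probability $2/3$. In this setting, the rate $\tilde O(\epsilon^{-2})$ reported for RHPG can be improved only by logarithmic factors, and its constant must be at least cubic in $n$. One-point and two-point feedback have the same complexity up to constants, while $k$ points give a speedup of order $k^2$. The lower bound holds for all adaptive learners. It rests on a dimension-free result: at deviation levels $t\ge k$, the Gaussian Hanson–Wright inequality remains valid when its matrix is an arbitrary measurable function of $k$ quadratic statistics of the same sample.

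## 1 Introduction

Model-free policy search designs controllers and estimators by comparing the costs of simulated trajectories. Its sample complexity has been studied extensively for the linear-quadratic regulator (LQR), where two evaluations under common noise can give better guarantees than one [3, 4, 5]. For state estimation, Zhang, Mowlavi, Benosman, and Başar [1], extending [2], proposed the RHPG algorithm. Their simulator runs two filters on one trajectory, adds a common perturbation to the state and its estimates, and returns two squared errors. They report that $\tilde O(\epsilon^{-2})$ rollouts of logarithmic length bring the filter within $\epsilon$ of the KF. The dependence on the dimension is left implicit, and no lower bound is given.

In this work, we ask what the best possible use of this simulator achieves. Existing lower bounds do not answer this question. Those for derivative-free optimization are free to choose the random loss, and use linear losses or additive evaluation noise [6, 7]. Those for linear control give the learner the observed trajectories [9, 10], so they do not measure what is lost by seeing only costs. Tu and Recht [8] exhibit dimension gaps between model-based and model-free methods, but for specific algorithms. Ye et al. [11] study state estimation from outputs and occasional state measurements, which is a different form of feedback. The difficulty in our setting is that costs are exact real numbers and the learner may use arbitrarily large filter gains. There is therefore no evident limit to what one reply reveals about a trajectory.

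The closest results come from statistics. Azizyan, Krishnamurthy, and Singh [12] obtain the rate $n^3/(k^2\epsilon^2)$, up to logarithms, for estimating a covariance matrix from random $k$-dimensional *linear* projections. Barnes, Han, and Özgür [13] show that $k$ *bits* carry $O(k^2)$ total Fisher information when the score is subexponential. We prove that $k$ arbitrary *real-valued quadratic* statistics of a Gaussian vector obey the same limit for quadratic scores, with no dependence on dimension, coefficients, or precision.

Our contributions are as follows. First, we prove the concentration inequality behind this limit (Theorem 2). Second, we derive a lower bound for every adaptive learner with a $k$-point cost oracle (Theorem 4). Third, we match it using rollouts of length two (Theorem 5). For well-conditioned plants with known unit initial mean and $m,k\le n$, the resulting complexity is $\Theta(n^3/(k^2\epsilon^2))$ simulated steps, provided that the injection is bounded or $m=n$. To our knowledge, this is the first lower bound for learning the KF from costs that is tight in the dimension.

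Sec. 2 defines the problem and the oracle. Sec. 3 bounds the information in exact cost values. Sec. 4 gives the lower bound, the algorithm, and their consequences. Sec. 5 concludes, and the longer proofs are in the appendix.

### 1.1 Notations

We write $|x|$ for the Euclidean norm, $\|X\|$ and $\|X\|_F$ for the spectral and Frobenius norms, and $\mathbf I$ for the identity. The unit ball of $\mathbb R^d$ is $\mathbb B^d$, with volume $\omega_d$. A map is *quadratic* if its components are polynomials of degree at most two. The symbol $\lesssim$ hides an absolute constant, and a subscript $\kappa$ allows the constant to depend on $\kappa$. All decision rules are Borel measurable.

## 2 Preliminaries

### 2.1 Infinite-Horizon Kalman Filtering

The plant is
$$x_{t+1}=Ax_t+w_t,\qquad y_t=Cx_t+v_t,$$
with $x_t\in\mathbb R^n$, $y_t\in\mathbb R^m$, $n\ge2$, and $1\le m\le n$. The vectors $x_0\sim\mathcal N(\bar x_0,X_0)$, $w_t\sim\mathcal N(0,W)$, and $v_t\sim\mathcal N(0,V)$ are independent. A filter $\pi_t=[A_{L_t}\ B_{L_t}]$ computes
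$$\hat x_{t+1}=A_{L_t}\hat x_t+B_{L_t}y_t,\qquad \hat x_0=\bar x_0 .$$
The formulation in [1] requires $\bar x_0\ne0$. We take it to be a known unit vector.

Let $\mathcal J_\infty(\pi)$ be the long-run mean-square error of a time-invariant filter. It is minimized by the KF $\pi^*=[A_L^*\ L^*]$, where
$$L^*=A\Sigma^*C^\top(V+C\Sigma^*C^\top)^{-1},\qquad A_L^*=A-L^*C,$$
and $\Sigma^*$ is the positive definite solution of
$$\Sigma=\mathcal R(\Sigma):=A\Sigma A^\top-A\Sigma C^\top(V+C\Sigma C^\top)^{-1}C\Sigma A^\top+W. \tag{1}$$

Fix $\kappa\ge6$. The class $\mathcal P_\kappa$ consists of the plants with $(C,A)$ observable, $X_0>0$, and
$$\|A\|,\|C\|,\|X_0\|,\|\Sigma^*\|\le\kappa,\qquad \kappa^{-1}\mathbf I\le W,V\le\kappa\mathbf I .$$
Open-loop stability is not assumed.

### 2.2 The Multi-Point Cost Oracle

Fix $k\ge1$ and an injection budget $\vartheta\in[0,\infty]$. A *query* specifies a length $H\ge1$, a covariance $\Theta\ge0$ with $\|\Theta\|\le\vartheta$, and $k$ arbitrary time-varying filters. The simulator runs all $k$ filters on one fresh trajectory. At time $H-1$, before generating $y_{H-1}$ and $x_H$, it adds one independent vector $\theta_0\sim\mathcal N(0,\Theta)$ to the state and to every estimate. It returns
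$$\mathcal J^{(j)}=\sum_{t=0}^{H}|x_t-\hat x^{(j)}_t|^2,\qquad j=1,\dots,k .$$
Algorithm 2 of [1] uses the special case $k=2$, with two filters that differ only at the last step.

A *learner* may randomize and may base each query on all earlier replies. It finally returns $\hat\pi=[\hat A_L\ \hat B_L]$. It *uses $T$ steps* if its query lengths sum to at most $T$ on every run. Let $T^*$ be the least $T$ for which some learner achieves $\|\hat\pi-\pi^*\|\le\epsilon$ with probability at least $2/3$ on every plant in $\mathcal P_\kappa$. This is the accuracy criterion of [1].

## 3 Information in Exact Cost Values

For a fixed plant and query, the reply is a quadratic map of the standard Gaussian vector that drives the rollout. This section studies all such maps.

### 3.1 Recovery from Quadratic Measurements

We first show that a few quadratic measurements cannot locate a random point even coarsely.

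**Theorem 1.** *Let $1\le k<d$, let $f:\mathbb R^d\to\mathbb R^k$ be quadratic, and let $g:\mathbb R^k\to\mathbb R^d$ be Borel. If $u$ is uniform on $\mathbb B^d$, then for every $r>0$,*
$$\mathbb P\big(|u-g(f(u))|<r\big)\le(6d/k)^{5k}\,r^{d-k}.$$

The proof is in Appendix A. For fixed $r<1$, the bound is exponentially small once $d$ exceeds a constant multiple of $k$. Weak-recovery thresholds are known for random rank-one measurements [14], whereas $f$ here is arbitrary.

The proof uses two established devices: selecting a point on each fiber to measure an image, as in quantitative Sard theory [15], and counting Lagrange critical points by Bézout's theorem [16]. We apply them to pairs $(f(u),\lambda)$, where $\lambda$ is a dual vector. This absorbs the inverse Jacobian of $f$ and removes all dependence on its coefficients.

### 3.2 A Dimension-Free Information Bound

For a fixed symmetric $Q$ and $z\sim\mathcal N(0,\mathbf I)$, the Gaussian Hanson–Wright inequality states that
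$$\mathbb P\big(|z^\top Qz-\operatorname{Tr}Q|>2\sqrt t\,\|Q\|_F+2t\|Q\|\big)\le2e^{-t},\qquad t>0; \tag{2}$$
see, e.g., [18]. The next theorem allows $Q$ to be chosen after observing $k$ quadratic statistics of $z$.

**Theorem 2.** *There is an absolute constant $K$ with the following property. Let $z\sim\mathcal N(0,\mathbf I_D)$ and let $F:\mathbb R^D\to\mathbb R^k$ be quadratic. Let the symmetric matrix $Q$ and the vector $b$ be Borel functions of $F(z)$. For every $t\ge k$, with probability at least $1-8e^{-t}$,*
$$|z^\top Qz-\operatorname{Tr}Q+b^\top z|\le K\big(\sqrt t\,(\|Q\|_F+|b|)+t\|Q\|\big).$$

The proof, in Appendix B, places $z$ in the span of $O(t)$ independent Gaussian vectors. If $z^\top Qz$ deviated too much, an eigenvector computed from $Q$ would reveal the direction of $z$ within that span. Theorem 1 shows that this is exponentially unlikely.

The trace of the Fisher information in a statistic is the mean squared norm of the conditional score [13]. Theorem 2 bounds this quantity.

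**Proposition 3.** *Let $z,F$ be as in Theorem 2. Let $S(z)$ be a matrix such that, whenever $\|U\|_F=1$,*
$$\langle U,S\rangle=z^\top Q_Uz-\operatorname{Tr}Q_U+b_U^\top z,$$
*where $Q_U$ is symmetric, $\|Q_U\|_F+|b_U|\le\alpha$, and $\|Q_U\|\le\beta$. Then*
$$\mathbb E\big\|\mathbb E[S\mid F(z)]\big\|_F^2\lesssim k\alpha^2+k^2\beta^2 .$$

*Proof.* Let $M=\mathbb E[S\mid F(z)]$ and $U=M/\|M\|_F$, using a fixed unit matrix if $M=0$. Then $\|M\|_F=\mathbb E[\langle U,S\rangle\mid F(z)]$, so Jensen's inequality gives $\mathbb E\|M\|_F^2\le\mathbb E\langle U,S\rangle^2$. The pair $(Q_U,b_U)$ is a Borel function of $F(z)$. Integrating the tail bound of Theorem 2 over $t\ge k$ proves the claim. ∎

The order $k^2$ is attained. For $F(z)=(z_1,\dots,z_k)$ and $S=zz^\top-\mathbf I$, we have $\alpha=\beta=1$ and the left side equals $k(k+1)$.

## 4 Lower Bound, Algorithm, and Sample Complexity

### 4.1 Lower Bound

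We use two families of plants, each indexed by $\Delta\in\mathbb R^{p\times p}$ with $\|\Delta\|\le1/2$.

- **Family I (unknown dynamics).** Take $p=n$, $A=\Delta$, $C=[\mathbf I_m\ 0]$, and identity matrices for $W,V,X_0$.
- **Family II (unknown process noise).** Take $m=n$ and $p=\lfloor n/2\rfloor$, and fix $a\in\{1/2,2\}$. Let $A=a\mathbf I$, $C=V=X_0=\mathbf I$, and $W=\mathbf I+\mathcal D(\Delta)$. Here $\mathcal D(\Delta)=\begin{bmatrix}0&\Delta\\ \Delta^\top&0\end{bmatrix}$, padded with zeros if $n$ is odd.

Almost every member of Family I is observable. Indeed, the observability determinant of the first output is a polynomial in $\Delta$ that is nonzero at a shift matrix. Equation (1) gives $\|\Sigma^*\|\le4/3$ in Family I and $\|\Sigma^*\|\le a^2+3/2$ in Family II. Hence all observable members lie in $\mathcal P_\kappa$.

**Theorem 4.** *There is an absolute $\epsilon_0\in(0,1)$ such that the following holds for $0<\epsilon\le\epsilon_0$. Consider a learner that uses $T$ steps and makes at most $R$ queries.*

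*(a) If $\|\hat\pi-\pi^*\|_F\le\sqrt n\,\epsilon$ with probability at least $2/3$ on every observable member of Family I, and $\vartheta<\infty$, then*
$$kT+k^2R\gtrsim\frac{n^3}{(1+\vartheta)\epsilon^2}.$$

*(b) If $\|\hat B_L-L^*\|_F\le\sqrt n\,\epsilon$ with probability at least $2/3$ on every member of Family II, then for every $\vartheta\in[0,\infty]$,*
$$kT+k^2R\gtrsim\frac{n^3}{\epsilon^2}.$$

The proof is in Appendix C. Both accuracy requirements follow from $\|\hat\pi-\pi^*\|\le\epsilon$. Part (b) applies even though the learner knows $A$ and $C$ and may inject any amount of noise. It covers both a stable and an unstable plant.

The argument uses a feature of estimation: filters do not act on the plant. All $k$ costs are therefore known functions of one trajectory, which has a regular likelihood. In feedback control with common noise, each policy generates its own trajectory, and this step does not apply as written.

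### 4.2 Algorithm Design

The matching algorithm uses filters to take linear measurements. Set $H=2$ and $\Theta=0$, and let $\zeta=(x_1,y_1,x_2)$. Given $\ell=(\ell_1,\ell_2,\ell_3)$ with $\ell_1,\ell_3\ne0$ and a gain $\gamma>0$, consider
$$\pi_0=\big[\gamma\ell_1\bar x_0^\top\ \ \ 0\big],\qquad \pi_1=\Big[\frac{\ell_3\ell_1^\top}{|\ell_1|^2}\ \ \ -\frac{\ell_3\ell_2^\top}{|\ell_3|^2}\Big].$$
Then $\hat x_1=\gamma\ell_1$ and $\hat x_2=\gamma\ell_3-\ell_3\ell_2^\top y_1/|\ell_3|^2$. Expanding the cost $\mathcal J$ gives
$$\frac{\gamma^2(|\ell_1|^2+|\ell_3|^2)-\mathcal J}{2\gamma}=\ell^\top\zeta-\frac1{2\gamma}\Big(|x_0-\bar x_0|^2+|x_1|^2+\Big|x_2+\frac{\ell_3\ell_2^\top y_1}{|\ell_3|^2}\Big|^2\Big). \tag{3}$$
To *probe* $\ell^\top\zeta$ at resolution $\eta$, we replace any vanishing $\ell_1$ or $\ell_3$ by $\eta\bar x_0$, take $\gamma=\eta^{-3}$, and compute the left side of (3).

The blocks of $\Gamma=\mathbb E\zeta\zeta^\top$ determine the plant:
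$$A=\Gamma_{31}\Gamma_{11}^{-1},\quad C=\Gamma_{21}\Gamma_{11}^{-1},\quad W=\Gamma_{33}-A\Gamma_{13},\quad V=\Gamma_{22}-C\Gamma_{12}. \tag{4}$$
As in compressive covariance estimation [12], $k$ coordinates of one sample give unbiased estimates of order $k^2$ second moments.

> **Algorithm 1: Moment Probing**
>
> **Input:** sample size $s$, resolution $\eta$.
>
> 1. Split the coordinates of $\zeta$ into $O(n/k)$ groups of size at most $\max\{1,\lfloor k/2\rfloor\}$.
> 2. For each ordered pair of groups $(I,I')$, repeat $s$ times with fresh rollouts:
>    - If $k\ge2$, probe all coordinates in $I\cup I'$ with one query, and record $\zeta_I\zeta_{I'}^\top$.
>    - If $k=1$, write $I=\{i\}$ and $I'=\{j\}$. Probe $\zeta_i+\zeta_j$ and $\zeta_i'-\zeta_j'$ on two rollouts, and record $\frac14[(\zeta_i+\zeta_j)^2-(\zeta'_i-\zeta'_j)^2]$.
> 3. Average the records for each pair, assemble the averages into $\hat\Gamma$, and symmetrize.
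> 4. Substitute $\hat\Gamma$ into (4), solve (1), and **return** the resulting KF (zero if it is undefined).

**Theorem 5.** *Let $1\le k\le n$ and $0<\epsilon\le1$. For suitable $s$ and $\eta$ depending only on $n,\epsilon,\kappa$, Algorithm 1 uses $O_\kappa(n^3/(k^2\epsilon^2))$ steps. On every plant in $\mathcal P_\kappa$, it achieves $\|\hat\pi-\pi^*\|\le\epsilon$ with probability at least $2/3$.*

The proof is in Appendix D. The algorithm is nonadaptive, and its gains are polynomial in $n/\epsilon$. It sees only costs, but it builds a model and is not a policy gradient method.

### 4.3 Sample Complexity

Since we may take $R=T$ in Theorem 4, the two bounds meet.

**Corollary 6.** *Let $1\le k\le n$ and $0<\epsilon\le\epsilon_0$. If $\vartheta\le1$ or $m=n$, then*
$$\frac{n^3}{k^2\epsilon^2}\ \lesssim\ T^*\ \lesssim_\kappa\ \frac{n^3}{k^2\epsilon^2}.$$

We draw three consequences under these assumptions.

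First, any two-point learner with horizon at most $N$, including RHPG with any search direction, needs $\Omega(n^3/(N\epsilon^2))$ rollouts in the worst case. With the logarithmic horizon of [1], only logarithmic factors can be removed from $\tilde O(\epsilon^{-2})$.

Second, revealing the states and outputs would make $O_\kappa(n/\epsilon^2)$ steps sufficient, by Algorithm 1 with a single group. Two-point cost feedback thus increases the required simulation by a factor $\Omega(n^2)$ for every algorithm. One-point feedback is no worse in order.

Third, the quadratic gain in $k$ requires short rollouts. If all rollouts have length at least $k$, then $R\le T/k$, and Theorem 4 gives $T\gtrsim n^3/(k\epsilon^2)$. The gain is then at most linear, as in the multi-point rates of convex optimization [6]. The authors of [1] favor short rollouts on computational grounds, and this gives a statistical reason for the same choice.

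The dimension dependence also persists when accuracy is measured by estimation error.

**Corollary 7.** *Let $m=n$, $1\le k\le n$, $\vartheta\in[0,\infty]$, and $0<\epsilon_J\le n\epsilon_0^2$. Restrict $\mathcal P_\kappa$ to $\|A\|\le1/2$. The minimax number of steps needed to return, with probability at least $2/3$, a stable filter satisfying $\mathcal J_\infty(\hat\pi)-\mathcal J_\infty(\pi^*)\le\epsilon_J$ is $\Theta_\kappa(n^4/(k^2\epsilon_J))$.*

The proof is in Appendix E.

## 5 Conclusion

For well-conditioned plants with known unit initial mean, and with bounded injection or $m=n$, learning the KF from $k\le n$ costs per rollout takes $\Theta(n^3/(k^2\epsilon^2))$ simulated steps. The lower bound holds because $k$ exact quadratic statistics obey the same Fisher information limit as $O(k)$ bits. We have not determined the optimal dependence on $\kappa$, or the complexity when $m\ll n$ and the injected noise is large. It also remains open whether a direct policy search can attain the $k^2$ speedup.

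## References

[1] X. Zhang, S. Mowlavi, M. Benosman, and T. Başar, "Global convergence of receding-horizon policy search in learning estimator designs," arXiv:2309.04831, 2023.

[2] X. Zhang, B. Hu, and T. Başar, "Learning the Kalman filter with fine-grained sample complexity," *American Control Conference*, 2023.

[3] M. Fazel, R. Ge, S. Kakade, and M. Mesbahi, "Global convergence of policy gradient methods for the linear quadratic regulator," *ICML*, 2018.

[4] D. Malik, A. Pananjady, K. Bhatia, K. Khamaru, P. Bartlett, and M. Wainwright, "Derivative-free methods for policy optimization: Guarantees for linear quadratic systems," *JMLR*, 2020.

[5] A. Neshaei Moghaddam, A. Olshevsky, and B. Gharesifard, "Sample complexity of linear quadratic regulator without initial stability," arXiv:2502.14210, 2025.

[6] J. Duchi, M. Jordan, M. Wainwright, and A. Wibisono, "Optimal rates for zero-order convex optimization: The power of two function evaluations," *IEEE Trans. Inf. Theory*, 2015.

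[7] O. Shamir, "On the complexity of bandit and derivative-free stochastic convex optimization," *COLT*, 2013.

[8] S. Tu and B. Recht, "The gap between model-based and model-free methods on the linear quadratic regulator: An asymptotic viewpoint," *COLT*, 2019.

[9] M. Simchowitz and D. Foster, "Naive exploration is optimal for online LQR," *ICML*, 2020.

[10] B. Lee, A. Tsiamis, N. Matni, M. Morari, and J. Lygeros, "The fragility of learning LQG controllers," arXiv:2604.24442, 2026.

[11] L. Ye, A. Zhang, M. Chi, B. Du, and J. Hu, "Online learning of Kalman filtering: From output to state estimation," arXiv:2603.27159, 2026.

[12] M. Azizyan, A. Krishnamurthy, and A. Singh, "Extreme compressive sampling for covariance estimation," arXiv:1506.00898, 2015.

[13] L. Barnes, Y. Han, and A. Özgür, "Lower bounds for learning distributions under communication constraints via Fisher information," arXiv:1902.02890, 2019.

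[14] M. Mondelli and A. Montanari, "Fundamental limits of weak recovery with applications to phase retrieval," arXiv:1708.05932, 2017.

[15] Y. Yomdin and G. Comte, *Tame Geometry with Application in Smooth Analysis*, Springer, 2004.

[16] J. Nie and K. Ranestad, "Algebraic degree of polynomial optimization," *SIAM J. Optim.*, 2009.

[17] A. Morgan and A. Sommese, "A homotopy for solving general polynomial systems that respects m-homogeneous structures," *Appl. Math. Comput.*, 1987.

[18] P. Bellec, "Concentration of quadratic forms under a Bernstein moment assumption," arXiv:1901.08736, 2019.

[19] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[20] R. Gill and B. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, 1995.

[21] T. Cai, Y. Wang, and L. Zhang, "Score attack: A lower bound technique for optimal differentially private learning," preprint, 2023.

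[22] H. Mania, S. Tu, and B. Recht, "Certainty equivalence is efficient for linear quadratic control," *NeurIPS*, 2019.

## Appendix A. Proof of Theorem 1

We use the area and coarea formulas, Sard's theorem, and the following case of the multihomogeneous Bézout theorem [17]. A solution of a square system is *nonsingular* if the Jacobian matrix is invertible there.

**Lemma A.1.** *Consider $i+j$ polynomial equations in $(s,s')\in\mathbb C^i\times\mathbb C^j$, each of degree at most one in $s$ and at most two in $s'$. They have at most $\binom{i+j}{j}2^j$ nonsingular solutions.*

**Reductions.** A Borel map $g$ is a limit of continuous maps almost everywhere under the law of $f(u)$. The event in Theorem 1 is defined by a strict inequality, so Fatou's lemma reduces the claim to continuous $g$.

For continuous $g$, Fatou's lemma likewise lets us replace $f$ by $f(u)+\tau(u_1,\dots,u_k)$ and send $\tau\to0$. The derivative of this map at the origin has rank $k$ for all but finitely many $\tau$. We may therefore assume that
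$$J_f=\det(Df\,Df^\top)^{1/2}$$
is positive almost everywhere.

**Step 1: The area of a fiber.** Let $y$ be a regular value of $f$. On $f^{-1}(y)$, the Jacobians of the projections onto the $\binom dk$ coordinate subspaces of dimension $d-k$ have squares summing to one. Their absolute values thus sum to at least one.

Fixing $d-k$ coordinates leaves $k$ quadratic equations in $k$ unknowns, with at most $2^k$ nonsingular solutions. By the area formula, every ball $\mathbb B'$ of radius $r$ satisfies
$$\mathcal H^{d-k}\big(f^{-1}(y)\cap\mathbb B'\big)\le\binom dk2^k\omega_{d-k}\,r^{d-k}, \tag{A.1}$$
where $\mathcal H^{d-k}$ is surface measure.

**Step 2: The inverse Jacobian as a volume.** For $\lambda\in\mathbb R^k$, let $\xi(u,\lambda)=Df(u)^\top\lambda$. Define the closed set
$$\Omega=\{(f(u),\lambda):|u|\le1,\ |\xi(u,\lambda)|\le1\}\subset\mathbb R^{2k},$$
with sections $\Omega_y=\{\lambda:(y,\lambda)\in\Omega\}$.

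If $u\in\mathbb B^d$, $f(u)=y$, and $J_f(u)>0$, then $\Omega_y$ contains the ellipsoid $\{\lambda:|\xi(u,\lambda)|\le1\}$. Its volume is $\omega_k/J_f(u)$, so $1/J_f(u)\le\operatorname{vol}(\Omega_y)/\omega_k$.

Let $E=\{u\in\mathbb B^d:|u-g(f(u))|<r\}$. Almost every $y$ is regular, and $E\cap f^{-1}(y)$ lies in a ball of radius $r$. The coarea formula and (A.1) give
$$\operatorname{vol}(E)=\int_{\mathbb R^k}\int_{E\cap f^{-1}(y)}\frac{d\mathcal H^{d-k}}{J_f}\,dy\le\binom dk2^k\,\frac{\omega_{d-k}}{\omega_k}\,r^{d-k}\operatorname{vol}(\Omega). \tag{A.2}$$

**Step 3: Covering $\Omega$ by critical points.** Let $P(\lambda)=\sum_j\lambda_j\nabla^2f_j$, which does not depend on $u$. Define $\Psi:\mathbb R^{d+2k}\to\mathbb R^d$ by
$$\Psi(u,\lambda,\mu)=u+P(\lambda)\xi(u,\lambda)-\xi(u,\mu).$$
Each component has degree at most one in $u$ and at most two in $(\lambda,\mu)$. Choose a regular value $u^\circ\in\mathbb B^d$ of $\Psi$. Then $\Psi^{-1}(u^\circ)$ is a smooth manifold of dimension $2k$. Let
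$$\mathcal M=\{(u,\lambda,\mu)\in\Psi^{-1}(u^\circ):|u-u^\circ|^2+|\xi(u,\lambda)|^2\le5\}.$$

Take $(y,\lambda)\in\Omega$ with $y$ regular for $f$. The coercive function $|u-u^\circ|^2+|\xi(u,\lambda)|^2$ attains its minimum on the closed set $f^{-1}(y)$. By the definition of $\Omega$, that minimum is at most $4+1$. The Lagrange condition at a minimizer is $\Psi(u,\lambda,\mu)=u^\circ$ for some $\mu$.

Thus $(u,\lambda,\mu)\mapsto(f(u),\lambda)$ maps $\mathcal M$ onto a set containing almost all of $\Omega$. The area formula gives
$$\operatorname{vol}(\Omega)\le\int_{\mathcal M}\Big|\bigwedge_{j=1}^k(d\lambda_j\wedge df_j)\Big|. \tag{A.3}$$

**Step 4: Removing the coefficients of $f$.** By the definition of $\xi$, we have $\sum_j\lambda_j\,df_j=\sum_i\xi_i\,du_i$. Exterior differentiation gives
$$\sum_j d\lambda_j\wedge df_j=\sum_i d\xi_i\wedge du_i .$$
Taking $k$-th exterior powers and dividing by $k!$ yields
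$$\bigwedge_{j=1}^k(d\lambda_j\wedge df_j)=\sum_{|I|=k}\ \bigwedge_{i\in I}(d\xi_i\wedge du_i), \tag{A.4}$$
where $I$ ranges over subsets of $\{1,\dots,d\}$.

Fix $I$. Its term in (A.4) is, up to sign, the Jacobian form of the map $(u_I,\xi_I)$. This map sends $\mathcal M$ into a ball of radius $\sqrt5$ in $\mathbb R^{2k}$.

A preimage of a point $(c,c')$ at which this Jacobian is nonzero is a nonsingular solution of
$$\Psi=u^\circ,\qquad u_I=c,\qquad \xi_I=c',$$
because $u^\circ$ is a regular value. Substituting $u_I=c$ leaves $d+k$ equations. They have degree at most one in the remaining $d-k$ coordinates of $u$, and at most two in the $2k$ variables $(\lambda,\mu)$. By Lemma A.1, there are at most $\binom{d+k}{2k}4^k$ such preimages. The area formula, (A.3), and (A.4) now give
$$\operatorname{vol}(\Omega)\le\binom dk\binom{d+k}{2k}20^k\omega_{2k}. \tag{A.5}$$

**Step 5: Constants.** The inclusion $\mathbb B^{2k}\subset\mathbb B^k\times\mathbb B^k$ gives $\omega_{2k}\le\omega_k^2$. The inclusion
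$$\sqrt{1-k/d}\;\mathbb B^{d-k}\times\sqrt{k/d}\;\mathbb B^k\subset\mathbb B^d,$$
together with $(1-k/d)^{d-k}\ge e^{-k}$, gives $\omega_{d-k}\omega_k/\omega_d\le(ed/k)^{k/2}$. Also $\binom dk\le(ed/k)^k$ and $\binom{d+k}{2k}\le(ed/k)^{2k}$. Combining (A.2) and (A.5),
$$\frac{\operatorname{vol}(E)}{\omega_d}\le40^k(ed/k)^{9k/2}r^{d-k}\le(6d/k)^{5k}r^{d-k},$$
since $40e^{9/2}<6^5$. ∎

## Appendix B. Proof of Theorem 2

We first treat $b=0$. Let $d=\lceil K_0t\rceil$, where $K_0\ge10$ is an absolute constant chosen below. Let $G\in\mathbb R^{D\times d}$ have independent standard Gaussian entries, and let $u$ be independent of $G$ and uniform on $\mathbb B^d$. With $\bar u=u/|u|$, we may realize $z$ as $G\bar u$.

Write $F=F(0)+F_1+F_2$, with $F_i$ homogeneous of degree $i$. For fixed $G$, the map
$$f_G(u)=\big(F_1(Gu),\,F_2(Gu),\,|u|^2\big)$$
is quadratic and has $k'=2k+1\le3t$ components. It determines
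$$F(z)=F(0)+F_1(Gu)/|u|+F_2(Gu)/|u|^2 .$$
Hence the symmetric matrix
$$B=G^\top QG-(\operatorname{Tr}Q)\mathbf I_d$$
is a Borel function of $(G,f_G(u))$. So is a measurably selected unit eigenvector $\nu$ with $B\nu=\pm\|B\|\nu$. The quantity to be bounded is
$$\psi:=z^\top Qz-\operatorname{Tr}Q=\bar u^\top B\bar u .$$

**Directions orthogonal to $\bar u$.** Let $P=\mathbf I_d-\bar u\bar u^\top$, and condition on $(u,z)$. Then $Q$ is fixed, and $Gh$ is standard Gaussian for each unit $h\perp\bar u$.

The unit sphere of $\bar u^\perp$ has a $1/4$-net of size at most $9^d$, and $\|PBP\|$ is at most twice the maximum of $|h^\top Bh|$ over this net [19]. Apply (2) at level $4d$ and take a union bound. With probability at least $1-2e^{-d}$,
$$\|PBP\|\le\sigma:=8\sqrt d\,\|Q\|_F+16d\|Q\|. \tag{B.1}$$

**A large deviation locates $u$.** Let $c=\langle\nu,\bar u\rangle$. Applying $P$ to the eigenvector equation gives
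$$\|B\|\sqrt{1-c^2}=|PB\nu|\le\|PBP\|+|c|\,\|B\|.$$
If (B.1) holds and $|c|\le1/2$, then
$$|\psi|\le\|B\|\le\frac{2\sigma}{\sqrt3-1}\le3\sigma .$$
If instead $|c|>1/2$, then
$$\big|u-\tfrac12\operatorname{sign}(c)\nu\big|^2=|u|^2-|c|\,|u|+\tfrac14<\tfrac34 .$$
Condition on $G$, and apply Theorem 1 to $f_G$ with each of the decoders $\nu/2$ and $-\nu/2$. This gives
$$\mathbb P(|c|>1/2)\le2(6d/k')^{5k'}(\sqrt3/2)^{d-k'}\le2e^{-d/10}.$$
The last inequality holds for a sufficiently large absolute $K_0$, since $d/k'\ge K_0/3$ and $\log(2/\sqrt3)>1/10$. Therefore $\mathbb P(|\psi|>3\sigma)\le4e^{-t}$, and $\sigma\lesssim\sqrt t\,\|Q\|_F+t\|Q\|$.

**The linear term.** Apply the case just proved to the matrix $bb^\top$. It gives $(b^\top z)^2\lesssim t|b|^2$ outside an event of probability at most $4e^{-t}$. A union bound completes the proof. ∎

## Appendix C. Proof of Theorem 4

Set $\tau=1+\vartheta$ for Family I and $\tau=1$ for Family II. Let $\mathcal K=\{\Delta:\|\Delta\|\le1/2\}$. Step 3 below follows the conditional-score method of [13]. Step 4 is a variant of the van Trees argument [20], in the integration-by-parts form also used in [21].

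**Step 1: An accurate filter estimates $\Delta$.** In Family I, $\Delta=A_L^*+L^*C$. The estimate $\hat\Delta=\hat A_L+\hat B_LC$ therefore satisfies $\|\hat\Delta-\Delta\|_F\le\sqrt2\,\|\hat\pi-\pi^*\|_F$.

In Family II, omitting stars, (1) gives
$$L=a\big(\mathbf I-(\mathbf I+\Sigma)^{-1}\big),\qquad W=\Sigma-aL .$$
For two members of the family,
$$\Sigma-\Sigma'=a^{-1}(\mathbf I+\Sigma')(L-L')(\mathbf I+\Sigma).$$
Since $\|\Sigma\|,\|\Sigma'\|\le6$, it follows that
$$\|\Delta-\Delta'\|_F\le\|W-W'\|_F\le100\|L-L'\|_F .$$
Choose $\hat\Delta\in\mathcal K$ whose Kalman gain is nearest to $\hat B_L$ in Frobenius norm. Then $\|\hat\Delta-\Delta\|_F\le200\|\hat B_L-L^*\|_F$.

In both families, with $\delta=200\sqrt n\,\epsilon$,
$$\mathbb P_\Delta(\|\hat\Delta-\Delta\|_F\le\delta)\ge2/3\quad\text{for almost every }\Delta\in\mathcal K. \tag{C.1}$$

**Step 2: The information in one reply.** Fix a query of length $H$. Its *complete data* consist of the states, the injection, and the measurement noises. The reply is a function of these data that does not involve $\Delta$. Only the $H$ Gaussian state transitions contribute to their score $S$, the gradient of the log-likelihood in $\Delta$.

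Let $z$ collect all the standardized noises of the rollout. For fixed $\Delta$, the states and estimates are affine in $z$, so the reply is quadratic in $z$. Fix $U$ with $\|U\|_F=1$.

In Family I,
$$\langle U,S\rangle=\sum_{t<H}w_t^\top Ux_t,$$
where $x_{H-1}$ includes the injection. Stack $(x_0,\dots,x_{H-1})=\bar{\mathbf x}+\Phi z$ and $(w_0,\dots,w_{H-1})=Ez$, with $E$ a coordinate projection. Since $\sum_j\|A^j\|\le2$, we have $|\bar{\mathbf x}|\le2$ and $\|\Phi\|\le2+\sqrt\vartheta$. Now
$$\langle U,S\rangle=z^\top E^\top(\mathbf I_H\otimes U)(\Phi z+\bar{\mathbf x})$$
has mean zero, with $\|\mathbf I_H\otimes U\|_F=\sqrt H$ and $\|\mathbf I_H\otimes U\|\le1$. After symmetrization, Proposition 3 applies with $\alpha\lesssim\sqrt{\tau H}$ and $\beta\lesssim\sqrt\tau$.

In Family II, put $z_t=W^{-1/2}w_t$ and $N_U=W^{-1/2}\mathcal D(U)W^{-1/2}$. Then $\|N_U\|_F\le2\sqrt2$ and
$$\langle U,S\rangle=\tfrac12\sum_{t<H}\big(z_t^\top N_Uz_t-\operatorname{Tr}N_U\big).$$
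Proposition 3 applies with $\alpha=\sqrt{2H}$ and $\beta=\sqrt2$, regardless of $a$ and $\Theta$.

In both families, therefore,
$$\mathbb E_\Delta\big\|\mathbb E_\Delta[S\mid\text{reply}]\big\|_F^2\lesssim\tau(kH+k^2). \tag{C.2}$$

**Step 3: Adaptive queries.** Let $\mathcal F_i$ be generated by the learner's random seed and its first $i$ replies. Let $S_i$ be the score of rollout $i$, set to zero if the learner has stopped.

Given $\mathcal F_i$, later replies are independent of the complete data of rollout $i$. Hence
$$M_i:=\mathbb E_\Delta[S_i\mid\mathcal F_R]=\mathbb E_\Delta[S_i\mid\mathcal F_i].$$
These are martingale differences, because $\mathbb E_\Delta[S_i\mid\mathcal F_{i-1}]=0$. Put $M=\sum_iM_i$. Applying (C.2) conditionally on each $\mathcal F_{i-1}$ gives
$$\mathcal I:=\sup_{\Delta\in\mathcal K}\mathbb E_\Delta\|M\|_F^2\lesssim\tau(kT+k^2R). \tag{C.3}$$

Let $\hat U=\hat\Delta/\|\hat\Delta\|_F$, using a fixed unit matrix if $\hat\Delta=0$, and let $g(\Delta)=\mathbb E_\Delta\hat U$. The complete-data likelihood ratio between nearby parameters involves at most $T$ Gaussian transitions. The ratio and its gradient are bounded by a polynomial in the noises times the exponential of a small multiple of their squared norm. We may therefore differentiate under the expectation. Thus $g$ is continuously differentiable near $\mathcal K$, with
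$$Dg(\Delta)[U]=\mathbb E_\Delta\Big[\hat U\sum_i\langle S_i,U\rangle\Big]=\mathbb E_\Delta\big[\hat U\langle M,U\rangle\big].$$
This is an average of rank-one operators, so $Dg(\Delta)$ has nuclear norm at most $\sqrt{\mathcal I}$ on $\mathcal K$.

**Step 4: Accuracy forces large information.** We always have
$$\langle\hat U,\Delta\rangle\ge\|\Delta\|_F-2\|\hat\Delta-\Delta\|_F\quad\text{and}\quad\langle\hat U,\Delta\rangle\ge-\|\Delta\|_F .$$
By (C.1), for almost every $\Delta\in\mathcal K$,
$$\langle g(\Delta),\Delta\rangle\ge\tfrac13\|\Delta\|_F-2\delta. \tag{C.4}$$

Let $Z\in\mathbb R^{p\times p}$ have independent $\mathcal N(0,s^2)$ entries, where $s=20\delta/p$. Let $\Pi$ be the Frobenius projection onto $\mathcal K$. It is $1$-Lipschitz, so $g\circ\Pi$ is Lipschitz. Gaussian integration by parts gives
$$\mathbb E\langle g(\Pi Z),Z\rangle=s^2\,\mathbb E\operatorname{Tr}\big(Dg(\Pi Z)\,D\Pi(Z)\big)\le s^2\sqrt{\mathcal I}. \tag{C.5}$$

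For the reverse bound, note that
$$\mathbb E\|Z\|_F\ge p^{-1}\sum_{i,j}\mathbb E|Z_{ij}|\ge\tfrac34sp,\qquad \mathbb E\|Z\|_F^2=s^2p^2 .$$
The standard bound $\mathbb E\|Z\|\le2s\sqrt p$ [19] gives $\mathbb P(Z\notin\mathcal K)\le4s\sqrt p$. Use (C.4) on $\mathcal K$, the bound $\|g\|_F\le1$ elsewhere, and Cauchy–Schwarz:
$$\begin{aligned}\mathbb E\langle g(\Pi Z),Z\rangle&\ge\tfrac13\mathbb E\|Z\|_F-2\delta-\tfrac43\mathbb E\big[\|Z\|_F\mathbf 1_{Z\notin\mathcal K}\big]\\&\ge sp\Big(\tfrac14-\tfrac1{10}-\tfrac83(s\sqrt p)^{1/2}\Big).\end{aligned}$$
Since $n\le3p$, we have $s\sqrt p\le7000\epsilon$. For a sufficiently small absolute $\epsilon_0$, the last expression is at least $sp/10$. Comparing with (C.5),
$$\mathcal I\ge\frac{p^2}{100s^2}\gtrsim\frac{n^3}{\epsilon^2}.$$
Together with (C.3), this proves both parts. ∎

## Appendix D. Proof of Theorem 5

Let $\delta=c_\kappa\epsilon$, with $c_\kappa\in(0,1)$ sufficiently small.

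**Step 1: Exact probes.** Let $\tilde\Gamma$ be the matrix that Algorithm 1 would assemble, before symmetrization, if each probe returned $\ell^\top\zeta$ exactly. The vector $\zeta$ is Gaussian, has dimension at most $3n$, and satisfies $\|\Gamma\|\lesssim_\kappa1$.

For unit vectors $u,v$,
$$u^\top(\tilde\Gamma-\Gamma)v=\frac1s\sum_{I,I'}\sum_{l=1}^sX_{I,I',l}.$$
The summands are independent and centered, with subexponential norms $\lesssim_\kappa|u_I|\,|v_{I'}|$. This holds both for $k\ge2$ and for $k=1$. Since $\sum_{I,I'}|u_I|^2|v_{I'}|^2=1$, Bernstein's inequality [19] gives
$$\mathbb P\big(|u^\top(\tilde\Gamma-\Gamma)v|>\delta/2\big)\le2e^{-c'_\kappa s\delta^2}.$$
Take a union bound over two $1/4$-nets, each of size at most $9^{3n}$. For some $s=O_\kappa(n/\delta^2)$, we obtain $\|\tilde\Gamma-\Gamma\|\le\delta$ with probability at least $5/6$. The number of simulated steps is $O(sn^2/k^2)=O_\kappa(n^3/(k^2\epsilon^2))$.

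**Step 2: Probe errors.** Take $\eta\le1/n$. Every requested $\ell$ has integer entries and norm at most two. Replacing a vanishing block changes $\ell^\top\zeta$ by $O_\kappa(\eta)$ in $L^2$. The remainder in (3) has $L^2$ norm $O_\kappa(\eta^3(n+\eta^{-2}))$. Each probe thus has $L^2$ error $O_\kappa(n\eta)$.

By Cauchy–Schwarz, each entry of the assembled matrix differs from that of $\tilde\Gamma$ by $O_\kappa(n\eta)$ in $L^1$. The expected spectral norm of the difference is then $O_\kappa(n^3\eta)$. Choose $\eta$ to be a sufficiently small $\kappa$-dependent multiple of $\delta/n^3$. By Markov's inequality and Step 1,
$$\|\hat\Gamma-\Gamma\|\le2\delta$$
with probability at least $2/3$. We work on this event. Since $\Gamma_{11}\ge W\ge\kappa^{-1}\mathbf I$, the four estimates from (4) have spectral errors $O_\kappa(\delta)$. In particular, $\hat W,\hat V\ge(2\kappa)^{-1}\mathbf I$.

**Step 3: The Riccati equation.** We use a standard fixed-point argument (cf. [22]) and check that its constants are dimension-free. On symmetric matrices, let
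$$\mathcal L(X)=X-D\mathcal R(\Sigma^*)[X]=X-A_L^*XA_L^{*\top}.$$
Its inverse $X\mapsto\sum_{j\ge0}(A_L^*)^jX(A_L^{*\top})^j$ preserves the semidefinite order. Equation (1) gives
$$\mathcal L(\Sigma^*)=W+L^*VL^{*\top}\ge\kappa^{-1}\mathbf I. \tag{D.1}$$
Thus $\mathcal L^{-1}(\mathbf I)\le\kappa\Sigma^*\le\kappa^2\mathbf I$, and so $\|\mathcal L^{-1}(X)\|\le\kappa^2\|X\|$.

Let $\hat{\mathcal R}$ be the Riccati map of the estimated plant, and define
$$\mathcal T(X)=X+\mathcal L^{-1}\big(\hat{\mathcal R}(\Sigma^*+X)-\Sigma^*-X\big),\qquad\|X\|\le(2\kappa)^{-1}.$$
On this ball, $\Sigma^*+X>0$. The Riccati map is built from products of matrices of norm $O_\kappa(1)$ and the inverse of one matrix bounded below by $(2\kappa)^{-1}\mathbf I$. Its first two derivatives, jointly in $\Sigma$ and the plant, are therefore $O_\kappa(1)$ in spectral norm. It follows that $\|\mathcal T(0)\|\lesssim_\kappa\delta$ and
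$$\|D\mathcal T(X)\|=\big\|\mathcal L^{-1}\big(D\hat{\mathcal R}(\Sigma^*+X)-D\mathcal R(\Sigma^*)\big)\big\|\lesssim_\kappa\delta+\|X\| .$$

For small $c_\kappa$, the map $\mathcal T$ is a contraction of a ball of radius $O_\kappa(\delta)$ into itself. Its fixed point gives a positive definite solution $\hat\Sigma$ of the estimated equation, with $\|\hat\Sigma-\Sigma^*\|\lesssim_\kappa\delta$. Because $\hat W>0$, every positive definite solution is stabilizing, and the stabilizing solution is unique. Thus $\hat\Sigma$ is the solution used by the algorithm. The formulas for $L^*$ and $A_L^*$ now give $\|\hat\pi-\pi^*\|\lesssim_\kappa\delta$, which is at most $\epsilon$ for small $c_\kappa$. ∎

## Appendix E. Proof of Corollary 7

Run a stable filter $\hat\pi$ and the KF on the stationary plant, and let $d_t=\hat x_t-\hat x_t^*$. This difference depends only on past outputs, so it is orthogonal to $x_t-\hat x_t^*$. Hence
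$$\mathcal J_\infty(\hat\pi)-\mathcal J_\infty(\pi^*)=\mathbb E|d_t|^2,\qquad d_{t+1}=\hat A_Ld_t+(\hat\pi-\pi^*)\begin{bmatrix}\hat x_t^*\\ y_t\end{bmatrix}. \tag{E.1}$$

For the lower bound, use Family II with $a=1/2$. The term $(\hat B_L-L^*)v_t$ is independent of the rest of $d_{t+1}$, and $V=\mathbf I$. The excess error is therefore at least $\|\hat B_L-L^*\|_F^2$. Theorem 4(b) with $\epsilon=\sqrt{\epsilon_J/n}$ gives $T\gtrsim n^4/(k^2\epsilon_J)$.

For the upper bound, (D.1) implies
$$\|(\Sigma^*)^{-1/2}A_L^*(\Sigma^*)^{1/2}\|^2\le1-\kappa^{-2}.$$
If $\|\hat\pi-\pi^*\|\le\epsilon$ with $\epsilon$ small in terms of $\kappa$, then $\hat A_L$ is stable and $\sum_j\|\hat A_L^j\|\lesssim_\kappa1$. Since $\|A\|\le1/2$, we also have $\mathbb E|\hat x_t^*|^2+\mathbb E|y_t|^2\lesssim_\kappa n$. Equation (E.1) then bounds the excess error by $O_\kappa(n\epsilon^2)$. Apply Theorem 5 with $\epsilon$ equal to a sufficiently small $\kappa$-dependent multiple of $\sqrt{\epsilon_J/n}$. ∎
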